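# Doubly Accelerated Communication without Convexity: A Transfer Theorem for ProxSkip-Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProxSkip and its extensions with compression and partial participation have accelerated communication rates on strongly convex problems. On non-convex problems, the published analysis covers ProxSkip alone and gives no acceleration in the smoothness constant. We prove a transfer theorem. Any method that satisfies the one-step energy inequality behind the convex rates, with a variance margin, also converges on $\ell$-weakly convex problems, smooth or not, with $\ell$ in the role of the strong convexity constant. No outer loop, restart or regularizer is added. The theorem covers decentralized ProxSkip, CompressedScaffnew, TAMUNA and LoCoDL, with stochastic subgradients and arbitrary heterogeneity. In particular, TAMUNA finds an $\epsilon$-stationary point after its $n$ clients upload $\mathcal O\big(d\sqrt n\,(\sqrt{L\ell}+\ell M/\epsilon)\Delta/\epsilon^2\big)$ reals in total, whenever $L+\ell M^2/\epsilon^2\gtrsim n\ell$. Here $L$ measures smoothness, $M$ nonsmoothness and $\Delta$ the initial gap. We prove a matching lower bound for zero-respecting methods with random sparsification, client selection and unlimited local computation.

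## I. Introduction

We study $n$ nodes that cooperate to solve
$$
f^\star=\inf_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big]. \tag{1}
$$
Node $i$ can sample stochastic subgradients of $f_i$. The functions may be unrelated to each other, non-convex and nonsmooth. The main cost is communication.

On smooth, $\mu$-strongly convex problems, ProxSkip [2] uses local steps to reduce the number of rounds from order $L/\mu$ to order $\sqrt{L/\mu}$. CompressedScaffnew [3], TAMUNA [4] and LoCoDL [5] add compression or partial participation, and save a further factor $\sqrt n$ in uplink traffic. This is called double acceleration. These methods are closely related to the randomized primal-dual framework of [6].

Guo, Alghunaim, Yuan, Condat and Cao [1] proved that ProxSkip converges on smooth non-convex problems with linear speedup. Their stepsize shrinks in proportion to the communication probability. The resulting bound therefore never falls below order $L/\epsilon^2$ rounds, which is the cost of communicating after every gradient step. Local steps are known to beat this cost under Hessian similarity; see [7] and its references. We know of no published non-convex guarantee for the methods of [3]–[5].

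A natural measure of non-convexity is the weak convexity modulus $\ell$, which bounds the negative curvature. Every $L$-smooth function has $\ell\le L$, and many nonsmooth losses have finite $\ell$ [9]. The usual way to exploit a small $\ell$ is to run a convex solver inside a proximal-point loop [10], [11], which changes the algorithm. Direct analyses, such as that of PAGE in [12], are specific to one method. For nonsmooth problems, local steps are known to save rounds under convexity [13], [14]. This leaves two questions:

*(1) Do the accelerated guarantees of the ProxSkip family survive without convexity, for the algorithms as they stand?*

*(2) If so, is the resulting communication cost optimal?*

**Table I.** Leading term of the total number of uploaded reals, divided by $d\Delta$, when $L+\ell M^2/\epsilon^2\gtrsim n\ell$.

| Method | Smooth | Nonsmooth |
|---|---|---|
| ProxSkip, bound of [1] | $nL/\epsilon^2$ | no result |
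| MARINA [8] | $\sqrt n\,L/\epsilon^2$ | no result |
| RapGrad [11] (two loops, exact gradients) | $\sqrt{nL\ell}/\epsilon^2$, times a logarithm | no result |
| Subgradient method [9] (one client per round, Lipschitz losses) | – | $\ell M^2/\epsilon^4$ |
| **TAMUNA, this work** | $\sqrt{nL\ell}/\epsilon^2$ | $\sqrt n\,\ell M/\epsilon^3$ |
| **Lower bound, this work** | $\sqrt{nL\ell}/\epsilon^2$ | $\sqrt n\,\ell M/\epsilon^3$ |

Our contributions are the following.

- We show that a single inequality, of the kind used in the convex proofs, implies an accelerated non-convex rate (Theorem 1). Nothing else is assumed about the update rule.
- We verify this inequality for the methods of [1], [3]–[5] at once (Theorem 2). This gives double acceleration without convexity (Corollary 1). The non-convex bound of [1], including linear speedup, is a special case up to constants. Theorem 1 also applies outside the family, for example to Nesterov momentum (Corollary 2).
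- We prove that the total communication of TAMUNA is optimal up to a constant factor in the regime of Table I (Theorem 3).

The proof of Theorem 1 compares the iterates with an exponential average of their own past. This is the idea of Zames–Falb multipliers [17], [18]. Such averages also appear inside the algorithm of [19]; here they appear only in the analysis. We also use the Moreau envelope as in [9], a variant of the Fitzpatrick function [20], and inexact smoothness [21]. The conversion in [28] likewise derives non-convex guarantees from convex ones, but it builds a new algorithm.

The lower bound combines gated chains [22], odd–even splitting [23], independent pairs of nodes [24] and random masks [25]. Its block gates are similar to those in [15], [16]. Lower bounds for smooth weakly convex finite sums appear in [26], [27].

## II. Setup

Local variables are stacked as the rows of matrices in $\mathbb R^{n\times d}$, with the normalized inner product $\langle A,A'\rangle=\frac1n\operatorname{tr}(A^{\sf T}A')$. A vector in $\mathbb R^d$ is identified with the matrix that repeats it in every row. This identification preserves norms.

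We write $\bar A$ for the mean row, $\Pi A=A-\bar A$, and $\mathcal H_0$ for the range of $\Pi$. Also, $\|A\|_K^2=\langle A,KA\rangle$. Let $F(X)=\frac1n\sum_if_i(x_i)$, and write $U\in\partial F(X)$ if $u_i\in\partial f_i(x_i)$ for all $i$. The symbol $\mathbb E_t$ denotes expectation given the history before iteration $t$. Unless stated otherwise, $\mathcal O(\cdot)$ hides only absolute constants.

### A. Algorithm Description

Starting from $X^0=x^0$ and $Y^0=0$, the methods iterate
$$
Z^t=X^t-\alpha G^t-Y^t,\qquad X^{t+1}=Z^t-R^t,\qquad Y^{t+1}=Y^t+pm'\tilde R^t. \tag{2}
$$
Here $G^t$ holds the stochastic subgradients. The corrections $R^t$ and $\tilde R^t$ come from communication. Both vanish unless an independent coin $\theta_t\sim\mathrm{Bernoulli}(p)$ equals one.

**Assumption 1.** There are $m,m'\in(0,1]$, $\pi\ge0$ and a symmetric matrix $B$ with $pm\Pi\preceq B\preceq p\Pi$ such that $\tilde R\in\mathcal H_0$ and, given the history up to $Z=Z^t$,
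$$
\begin{gathered}
\mathbb ER=\mathbb E\tilde R=BZ,\qquad \mathbb E\|\bar R\|^2\le\pi\|Z\|_B^2,\\
\mathbb E\|R\|^2+pm'\,\mathbb E\|\tilde R\|_{B^{-1}}^2\le\tfrac74\|Z\|_B^2 .
\end{gathered} \tag{3}
$$
The inverse is taken on $\mathcal H_0$. We put $\gamma=mm'$.

The convex theory allows $2$ in place of $7/4$. The margin costs a constant factor in the stepsize of the control variate $Y$. Appendix C verifies Assumption 1 in the following three cases.

*Decentralized ProxSkip* [1], [2]. Let $\mathsf W$ be a symmetric doubly stochastic mixing matrix with gap $\rho=1-\lambda_2>0$, and let $\chi\ge2$. Then $R=\tilde R=\frac{\theta}{2\chi}(I-\mathsf W)Z$, and
$$m=\frac\rho{2\chi},\qquad m'=1,\qquad \pi=0.$$

*TAMUNA* [4]. In each round, a uniformly random cohort of clients starts from the server's model and takes a geometric number of local steps. Each coordinate is then uploaded by a uniformly random set of $s\ge2$ cohort members, and the server averages the $s$ values. In that coordinate, each sender adds $p/4$ times its deviation from this average to its control variate. A round uploads $sd$ reals. CompressedScaffnew [3] is the case of a full cohort. Here
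$$m=1,\qquad m'=\frac{s-1}{4(n-1)},\qquad \pi=\frac{n-s}{s(n-1)}.$$

*LoCoDL* [5]. Clients use independent unbiased compressors of relative variance $\omega_c$. The method is written out in Appendix C. Here
$$m=\frac n{n+\omega_c},\qquad m'=\frac1{4(1+2\omega_c)},\qquad \pi=\frac{\omega_c}{n+\omega_c}.$$

### B. Assumptions

**Assumption 2.** We have $f^\star>-\infty$. There are $L\ge\ell>0$ and $M\ge0$ such that each $f_i+\frac\ell2\|\cdot\|^2$ is finite and convex, and
$$\|u-v\|\le L\|x-y\|+M\qquad\text{for all }u\in\partial f_i(x),\ v\in\partial f_i(y).$$

Smooth losses have $M=0$. Weakly convex, $M/2$-Lipschitz losses satisfy the assumption with $L=\ell$.

**Assumption 3.** Given the history, the rows of $G^t$ are independent, $U^t:=\mathbb E_tG^t\in\partial F(X^t)$, and $\mathbb E_t\|G^t-U^t\|^2\le\sigma^2$.

Fix $U_0\in\partial F(x^0)$, and put $F_0=f(x^0)-f^\star$ and $\varsigma_0=\|\Pi U_0\|$.

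Following [9], let $\phi(x)=\min_z\{f(z)+\ell\|z-x\|^2\}$. A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\phi(\hat x)\|^2\le\epsilon^2$. Our $\epsilon^2$ corresponds to the $\epsilon$ of [1]. We bound
$$
\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\big[\|\nabla\phi(x^t)\|^2+\ell^2\|X^t-x^t\|^2\big],
$$
where $x^t=\bar X^t$ for method (2). The output $\hat x$ is a uniformly random row of $X^t$ at a uniformly random time $t<T$. Since $\nabla\phi$ is $6\ell$-Lipschitz (Lemma 1), $\mathbb E\|\nabla\phi(\hat x)\|^2\le72\,\mathcal G_T$.

## III. Main Convergence Results

### A. Preliminary

For $M=0$, $\chi\ge4$ and $\alpha\le p\rho/(320\chi L)$, Theorem 1 of [1] bounds the time average of $\mathbb E\|\nabla f(x^t)\|^2$ for ProxSkip by
$$
\mathcal O\Big(\frac{F_0}{\alpha T}+\frac{\chi^2L^2\alpha^2\varsigma_0^2}{p^3\rho^2T}+\frac{L\alpha\sigma^2}n+\frac{\chi L^2\alpha^2\sigma^2}{p\rho}\Big). \tag{4}
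$$
Acceleration requires $\alpha/p\gg1/L$, which this stepsize condition excludes.

The convex proofs allow such stepsizes by measuring the distance to $(x^\star,\nabla F(x^\star))$. The next definition asks for their one-step estimate at an arbitrary pair $(w,H)$.

**Definition 1.** Let $(X^t,U^t)$ be an adapted process with $U^t\in\partial F(X^t)$. Let $\alpha,\tau>0$, $0<r\le\min\{1,\tau/\alpha\}$, $\vartheta\in(0,1]$ and $\bar\sigma\ge0$. Suppose there are:

- a positive definite operator $K$ on $\mathcal H_0$;
- adapted square-integrable processes $x^t\in\mathbb R^d$ and $\hat H^t\in\mathcal H_0$;
- an adapted integrable process $e^t\ge0$.

The initial values are deterministic. Put
$$
\Psi^t(w,H)=\|x^t-w\|^2+\|\hat H^t-H\|_K^2+e^t,\qquad v^t=\mathbb E_t\|\hat H^{t+1}-\mathbb E_t\hat H^{t+1}\|_K^2 .
$$
The process satisfies the *energy inequality* if, almost surely, for all $t$, $w\in\mathbb R^d$ and $H\in\mathcal H_0$,
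$$
\begin{aligned}
\mathbb E_t\Psi^{t+1}(w,H)+\vartheta v^t\le{}&\Psi^t(w,H)-r\big(\|\hat H^t-H\|_K^2+\|X^t-x^t\|^2\big)\\
&-2\alpha\langle U^t-H,X^t-w\rangle+\alpha\tau\|U^t-H\|^2+\alpha^2\bar\sigma^2 .
\end{aligned} \tag{5}
$$

In the strongly convex theory, one evaluates (5) at the solution with $\tau\le1/L$. This leads to a rate of order $\min\{\alpha\mu,r\}$, and the accelerated tuning is $r\approx\alpha\mu$.

### B. Main Theorem: Transfer to Non-Convex Problems

**Theorem 1.** *Let Assumption 2 hold, and let a process satisfy the energy inequality with*
$$\tau L\le\frac1{2400},\qquad \alpha\ell\le\frac{\vartheta r}{500}.$$
*Then, for every $T\ge1$,*
$$
\mathcal G_T=\mathcal O\Big(\frac{F_0+\tau M^2+\ell\,\Psi^0(x^0,\Pi U_0)}{\alpha T}+\ell\alpha\bar\sigma^2+\ell\tau M^2\Big).
$$

Thus, for a constant margin $\vartheta$, the convex tuning remains valid with $\ell$ in place of $\mu$. Applying this to (2) gives the following.

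**Theorem 2.** *There is an absolute constant $C$ with the following property. Let Assumptions 1–3 hold, let $\Lambda\ge L$, and suppose that*
$$
\alpha\le\frac1{C\Lambda},\qquad p\ge C\alpha\Big(\sqrt{\frac{\Lambda\ell}\gamma}+\frac\ell\gamma\Big). \tag{6}
$$
*Put $\zeta=\min\{1,\ \pi+\alpha\Lambda/(pm)\}$. Then method (2) satisfies*
$$
\mathcal G_T=\mathcal O\Big(\frac{F_0+M^2/\Lambda}{\alpha T}+\frac{\ell\zeta\alpha\varsigma_0^2}{p^2\gamma T}+\ell\alpha\sigma^2\Big(\frac1n+\zeta\Big)+\frac{\ell M^2}\Lambda\Big). \tag{7}
$$

**Corollary 1.** *Let $\Lambda=L+\ell M^2/\epsilon^2$ and $\Delta\ge\max\{F_0+\varsigma_0^2/L,\ \epsilon^2/\ell\}$. For each method of Section II-A, there are $\alpha,p,T$ for which the output is $\epsilon$-stationary and*
$$
T=\mathcal O\Big(\Big(\Lambda+\frac\ell\gamma+\frac{\ell\sigma^2}{\epsilon^2}\Big)\frac\Delta{\epsilon^2}\Big),\qquad 
\underbrace{pT}_{\text{expected rounds}}=\mathcal O\Big(\Big(\sqrt{\frac{\Lambda\ell}\gamma}+\frac\ell\gamma\Big)\frac\Delta{\epsilon^2}\Big).
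$$
*For TAMUNA with $s=2$ and any cohort size, the expected number of uploaded reals is*
$$
\mathcal O\Big(d\Big(\sqrt{nL\ell}+\frac{\sqrt n\,\ell M}\epsilon+n\ell\Big)\frac\Delta{\epsilon^2}\Big). \tag{8}
$$
*If $M=0$, a final phase gives a point with $\mathbb E\|\nabla f\|^2=\mathcal O(\epsilon^2)$. For fixed problem parameters, this phase takes $\mathcal O(\log(1/\epsilon))$ expected rounds.*

**Double acceleration.** Suppose $\Lambda\ge n\ell$. Local steps replace $\Lambda$ by $\sqrt{\Lambda\ell}$, and compression or client sampling replaces $n$ by $\sqrt n$. The bound (8) does not depend on $\sigma$. With cohorts of size two, it also bounds the downlink traffic.

**Local steps change the exponent.** For nonsmooth losses, Corollary 1 gives order $\epsilon^{-3}$ rounds. Methods that fix the query points of each round in advance, such as minibatch methods, need order $\epsilon^{-4}$ rounds in high dimension [15].

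**Linear speedup.** For ProxSkip with $M=0$ and $\ell=\Lambda=L$, condition (6) reads $\alpha\lesssim p\rho/(\chi L)$, and $\|\nabla f\|\le\frac32\|\nabla\phi\|$. Hence (7) reduces to (4). For $\ell<L$, the leading noise term improves to $\ell\alpha\sigma^2/n$. For TAMUNA with fixed $p$ and small $\alpha$, it is $\mathcal O(\ell\alpha\sigma^2/s)$. The tuning in Corollary 1 may give $\zeta=1$, so we do not claim speedup and acceleration simultaneously for (2).

**Beyond the family.** On smooth problems, Theorem 1 gives both properties for minibatch SGD with constant Nesterov momentum.

**Corollary 2.** *Let Assumptions 2 and 3 hold with $M=0$. Let $\alpha\le1/(2000\sqrt{L\ell})$ and $r=500\alpha\ell$. Starting from $y^0=x^0$, iterate*
$$X^t=(1-r)y^t+rx^t,\qquad x^{t+1}=x^t-\alpha\bar G^t,\qquad y^{t+1}=X^t-r\alpha\bar G^t .$$
*Then $\mathcal G_T=\mathcal O\big(F_0/(\alpha T)+\ell\alpha\sigma^2/n\big)$.*

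### C. A Matching Lower Bound

A *zero-respecting method* starts at $x^0=0$. Each node knows a set of coordinates, which is initially empty.

- At no cost, a node may query its exact subgradient oracle at any point supported on its known set. It then learns the support of the answer.
- In each round, the method chooses $q_1,\dots,q_n\in[0,1]$ from the whole history and pays $d\sum_iq_i$. Random masks are then drawn, possibly dependent across nodes. Given the history, mask $i$ contains each coordinate with probability at most $q_i$. Every coordinate in mask $i$ that node $i$ knows is broadcast to all nodes.
- The output is supported on coordinates known to at least one node.

This model allows adaptive client selection, random sparsification and a free downlink. It contains TAMUNA, whose cost in the model is the number of reals it uploads.

**Theorem 3.** *There are absolute constants $c,C'>0$ with the following property. Let $n\ge2$, $L\ge\ell>0$, $\ell\Delta\ge C'\epsilon^2$ and $L+\ell M^2/\epsilon^2\ge C'n\ell$. For every sufficiently large $d$, there are functions satisfying Assumption 2, and exact oracles for them, with $F_0\le\Delta$ and $\varsigma_0=0$, on which every zero-respecting method with an $\epsilon$-stationary output has expected cost at least*
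$$c\,d\sqrt n\Big(\sqrt{L\ell}+\frac{\ell M}\epsilon\Big)\frac\Delta{\epsilon^2}.$$

This matches (8). If $M>0$, the hypotheses hold for all sufficiently small $\epsilon$.

## IV. Conclusion

The inequality that explains the acceleration of ProxSkip-type methods on convex problems also explains it on weakly convex ones. As a result, local training, compression and partial participation attain the optimal total communication in the model of Section III-C, with no change to the update rules.

Our constants are large and have not been optimized. The lower bound concerns zero-respecting methods, not arbitrary encodings. Optimality is claimed only for $\Lambda\gtrsim n\ell$: for smooth losses with $\ell=L$, the bound of MARINA [8] is smaller than (8).

# Appendix

## A. Preliminaries

For $\lambda\ge2\ell$, let $z_\lambda(x)$ minimize $f+\frac\lambda2\|\cdot-x\|^2$, and put $g_\lambda(x)=\lambda(x-z_\lambda(x))$. Then $g_\lambda(x)\in\partial f(z_\lambda(x))$ and $\nabla\phi=g_{2\ell}$.

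**Lemma 1.** *Let Assumption 2 hold.*

*(a) The map $\nabla\phi$ is $6\ell$-Lipschitz, and $\|\nabla\phi(x)\|\le2\|g_\lambda(x)\|$ for all $\lambda\ge2\ell$.*

*(b) Let $0<\beta\le1/(8L)$ and $\nu=4\beta M^2$. If $U\in\partial F(X)$ and $H\in\partial F(V)$, then*
$$F(V)+\nu\ge F(X)+\langle U,V-X\rangle-\ell\|V-X\|^2+\beta\|U-H\|^2 .$$

*Proof.* (a) Subgradients $g,g'$ of $f$ at $z,z'$ satisfy $\langle g-g',z-z'\rangle\ge-\ell\|z-z'\|^2$. Hence $z_{2\ell}$ is $2$-Lipschitz, which gives the first claim. For $z=z_{2\ell}(x)$ and $z'=z_\lambda(x)$, the same inequality gives $\ell\|z-z'\|\le(\lambda-2\ell)\|x-z'\|$. Therefore $2\ell\|x-z\|\le2\lambda\|x-z'\|$.

(b) Work in one row, with $u\in\partial f_i(x)$ and $h\in\partial f_i(v)$. For any vector $y$, weak convexity and integration along a segment give
$$
f_i(x)+\langle u,v+y-x\rangle-\ell\|v-x\|^2-\ell\|y\|^2\le f_i(v+y)\le f_i(v)+\langle h,y\rangle+\tfrac L2\|y\|^2+M\|y\| .
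$$
Use $M\|y\|\le\nu+\|y\|^2/(16\beta)$ and $\ell+\frac L2+\frac1{16\beta}\le\frac1{4\beta}$. Then take $y=2\beta(u-h)$ and average over the rows. ∎

## B. Proof of Theorem 1

We evaluate (5) at a moving average of past points and subgradients. The difficulty is that the averaged point is not in consensus, and its disagreement is weighted by $1/\tau$ instead of $\ell$. Lemma 2 shows that (5) itself forces the disagreement to be nearly a linear function of the increment of $\hat H^t$. It therefore cancels under averaging.

### B.1 Transformation and Descent Inequalities

Set
$$\lambda=20\ell,\quad \eta=\alpha\lambda,\quad \delta=\eta/r,\quad \beta=300\tau,\quad \nu=4\beta M^2 .$$
The hypotheses give $\eta\le\delta\le\vartheta/25$, $\beta\le1/(8L)$ and $\lambda\beta\le5/2$.

For $V,H\in\mathbb R^{n\times d}$, define
$$
\Phi(V,H)=\sup_{X,\ U\in\partial F(X)}\big\{F(X)+\langle U,V-X\rangle-\ell\|V-X\|^2+\beta\|U-H\|^2\big\},
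$$
$$\Theta(V,H)=\Phi(V,H)-\langle H,\Pi V\rangle .$$
The function $\Phi(V,H)+\ell\|V\|^2$ is a supremum of convex functions, so it is jointly convex. By Lemma 1(b), $\Phi(V,H)\le F(V)+\nu$ whenever $H\in\partial F(V)$.

Let $z^t=z_\lambda(x^t)$. By the sum rule, there is $S^t\in\partial F(z^t)$ with $\bar S^t=\lambda(x^t-z^t)$; take the one of least norm. Starting from $(V^{-1},H^{-1})=(x^0,U_0)$, define
$$
(V^t,H^t)=\frac{(V^{t-1},H^{t-1})+\eta(X^t,U^t)+\eta(z^t,S^t)}{1+2\eta}. \tag{9}
$$
This pair is determined by the history before iteration $t$.

Fix $t$, drop it from the notation, and mark time $t-1$ by a subscript minus. Put
$$
\begin{gathered}
w=\bar V,\quad D=\Pi V,\quad a=x-w,\quad b=z-w,\quad P=X-x,\quad E=\hat H^t-\Pi H,\\
A=U-H,\quad A'=S-H,\quad \mathcal A=\|A\|^2+\|A'\|^2,\quad \mathcal B=\|a\|^2+\|b\|^2 .
\end{gathered}
$$
Then $\bar S=\lambda(a-b)$, and (9) gives
$$
H-H_-=\eta(A+A'),\qquad w-w_-=\eta(a+b+\bar P),\qquad D-D_-=\eta(\Pi P-2D). \tag{10}
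$$
Let $\mathcal S\ge0$ be the right side minus the left side of (5), evaluated at $(w,\Pi H)$. Define
$$
\mathcal D=\frac{\mathcal S+\vartheta v^t+r\|E\|_K^2+r\|P\|^2}\alpha+\tau\mathcal A,\qquad \kappa=\sqrt{\tau\mathcal D}.
$$

**Lemma 2.** *We have $\lambda K\preceq\delta\tau I$, and*
$$K(\mathbb E_t\hat H^{t+1}-\hat H^t)=-\alpha\Pi P+\alpha\Xi\qquad\text{with }\|\Xi\|\le\sqrt3\,\kappa .$$
*Moreover,*
$$\|\lambda KE\|\le\delta\kappa,\qquad \|\eta\Pi P\|\le\delta\kappa,\qquad \|\lambda K\Pi(A+A')\|\le\sqrt2\,\delta\kappa .$$

*Proof.* For fixed $w$, the slack in (5) is a nonnegative quadratic polynomial on $\mathcal H_0$. Its quadratic part is $\alpha\tau\|\cdot\|^2-r\|\cdot\|_K^2$. Hence $rK\preceq\alpha\tau I$, which is the first claim.

Half the gradient of this polynomial at $\Pi H$ is
$$Q=K(\mathbb E_t\hat H^{t+1}-\hat H^t)+rKE+\alpha\Pi P-\alpha\tau\Pi A .$$
Nonnegativity at $\Pi H-Q/(\alpha\tau)$ gives $\|Q\|^2\le\alpha\tau\mathcal S$.

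Put $\Xi=Q/\alpha-(r/\alpha)KE+\tau\Pi A$. The squared norms of its three terms are at most $\tau\mathcal S/\alpha$, $\tau r\|E\|_K^2/\alpha$ and $\tau^2\mathcal A$. These sum to at most $\kappa^2$, so $\|\Xi\|\le\sqrt3\kappa$.

The last three bounds follow, in order, from $\lambda=\delta r/\alpha$, from $\eta^2=\delta^2r^2\le\delta^2\tau r/\alpha$, and from $\lambda K\preceq\delta\tau I$. ∎

Define
$$N^{t+1}=D^t+\lambda K(\hat H^{t+1}-\Pi H^t),\qquad t\ge-1 .$$

**Lemma 3.** *The following inequalities hold:*
$$
\begin{aligned}
\frac{\Theta-\Theta_-}\eta\le{}&\langle U-\Pi H,X-w\rangle+\lambda\langle a-b,b\rangle-\langle A+A',D+D_-\rangle\\
&+\frac\lambda4(\mathcal B+\|P\|^2)+\frac{\|D\|^2}\beta-\beta\mathcal A+2\nu,
\end{aligned} \tag{11}
$$
$$
\begin{aligned}
\frac{\mathbb E_t\Psi^{t+1}(w,\Pi H)-\Psi^t(w_-,\Pi H_-)}{2\alpha}\le{}&-\langle U-\Pi H,X-w\rangle-\lambda\langle a+b+\bar P,a\rangle\\
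&-\langle A+A',\lambda KE\rangle-\frac{\mathcal D}2+2\tau\mathcal A+3\tau\lambda^2\mathcal B+\frac{\alpha\bar\sigma^2}2,
\end{aligned} \tag{12}
$$
$$
\frac{\mathbb E_t\|N^{t+1}\|^2-\|N^t\|^2}\eta\le-3\|D\|^2+16\tau\mathcal D. \tag{13}
$$

***Proof of (11).*** Let $\mathcal R=\|X-V\|^2+\|z-V\|^2$. Apply Jensen's inequality to (9), using the convex function $(V',H')\mapsto\Phi(V',H')+\ell\|V'-V\|^2$. Since $\|V-V_-\|^2\le2\eta^2\mathcal R$,
$$
(1+2\eta)\Phi\le\Phi_-+\eta\big(F(X)+f(z)+2\nu\big)+\eta(1+2\eta)\ell\mathcal R .
$$
In particular, $\Phi$ stays finite. The definition of $\Phi$, tested at $(X,U)$ and at $(z,S)$, gives
$$F(X)+f(z)-2\Phi\le\langle U,X-V\rangle+\langle S,z-V\rangle+\ell\mathcal R-\beta\mathcal A .$$
Since $(2+2\eta)\ell\le\lambda/8$, it follows that
$$
\frac{\Phi-\Phi_-}\eta\le\langle U,X-V\rangle+\langle S,z-V\rangle+\frac\lambda8\mathcal R-\beta\mathcal A+2\nu .
$$
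From this subtract the identity
$$
\frac{\langle H,D\rangle-\langle H_-,D_-\rangle}\eta=\langle\Pi H,(X-V)+(z-V)\rangle+\langle A+A',D_-\rangle .
$$
Then substitute
$$
\langle U-\Pi H,X-V\rangle=\langle U-\Pi H,X-w\rangle-\langle A,D\rangle,\qquad 
\langle S-\Pi H,z-V\rangle=\langle\bar S,b\rangle-\langle A',D\rangle .
$$
Finally, $X-V=P+a-D$ and $z-V=b-D$, and $D$ is orthogonal to $a$ and $b$. Hence $\mathcal R\le2\mathcal B+2\|P\|^2+3\|D\|^2$. Together with $3\lambda/8\le1/\beta$, this proves (11).

***Proof of (12).*** By the definitions of $\mathcal S$ and $\mathcal D$,
$$
\frac{\mathbb E_t\Psi^{t+1}(w,\Pi H)-\Psi^t(w,\Pi H)}{2\alpha}=-\frac{\mathcal D-\tau\mathcal A}2-\langle U-\Pi H,X-w\rangle+\frac\tau2\|U-\Pi H\|^2+\frac{\alpha\bar\sigma^2}2 .
$$
Since $U-\Pi H=A-\bar A'+\bar S$, its squared norm is at most $3\mathcal A+6\lambda^2\mathcal B$. Convexity of $\Psi^t$ and (10) give
$$
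\Psi^t(w,\Pi H)-\Psi^t(w_-,\Pi H_-)\le-2\eta\langle a+b+\bar P,a\rangle-2\eta\langle A+A',KE\rangle .
$$
Divide by $2\alpha$ and add.

***Proof of (13).*** By (10) and Lemma 2,
$$
N^t=(1+2\eta)D+\Xi_1,\qquad \Xi_1=\lambda KE+\eta\lambda K\Pi(A+A')-\eta\Pi P,\qquad \|\Xi_1\|\le3\delta\kappa .
$$
In the increment of $N$, the two terms containing $\Pi P$ cancel:
$$
\mathbb E_tN^{t+1}-N^t=\eta(-2D+\Xi_0),\qquad \Xi_0=\Xi-\lambda K\Pi(A+A'),\qquad \|\Xi_0\|\le2\kappa .
$$
Since $\|2\Xi_1+\eta\Xi_0\|\le\kappa$,
$$
\begin{aligned}
\frac{\|\mathbb E_tN^{t+1}\|^2-\|N^t\|^2}\eta&=\big\langle-2D+\Xi_0,\ (2+2\eta)D+2\Xi_1+\eta\Xi_0\big\rangle\\
&\le-4\|D\|^2+7\kappa\|D\|+2\kappa^2\le-3\|D\|^2+15\kappa^2 .
\end{aligned}
$$
The conditional variance of $N^{t+1}$ is at most $\lambda\delta\tau v^t$. As $\delta\le\vartheta$, this is at most $\eta\kappa^2$. ∎

### B.2 Convergence Analysis

Define the Lyapunov function
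$$
\mathcal L^t=\Theta(V^{t-1},H^{t-1})-f^\star+\frac\lambda2\Psi^t(w^{t-1},\Pi H^{t-1})+\frac2\beta\|N^t\|^2 .
$$
Adding (11), (12) and $2/\beta$ times (13) bounds $(\mathbb E_t\mathcal L^{t+1}-\mathcal L^t)/\eta$. The terms $\pm\langle U-\Pi H,X-w\rangle$ cancel. Next,
$$
\lambda\langle a-b,b\rangle-\lambda\langle a+b+\bar P,a\rangle=-\lambda\mathcal B-\lambda\langle\bar P,a\rangle\le-\tfrac34\lambda\mathcal B+\lambda\|P\|^2 .
$$
By (10) and Lemma 2, $\|D+D_-+\lambda KE\|\le(2+2\eta)\|D\|+2\delta\kappa$. Young's inequality then gives
$$
|\langle A+A',D+D_-+\lambda KE\rangle|\le\frac\beta2\mathcal A+\frac5\beta\big(\|D\|^2+\tau\mathcal D\big).
$$
Also, $\lambda\|P\|^2\le\delta\mathcal D$. The resulting coefficients are:

- for $\|D\|^2$: $(1+5-6)/\beta=0$;
- for $\mathcal A$: $-\beta+2\tau+\beta/2\le0$;
- for $\lambda\mathcal B$: $-\frac34+\frac14+3\tau\lambda\le-\frac14$;
- for $\mathcal D$: $-\frac12+\frac54\delta+\frac{37}{300}\le-\frac14$.

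Therefore
$$
\mathbb E_t\mathcal L^{t+1}\le\mathcal L^t-\frac\eta4(\lambda\mathcal B+\mathcal D)+\eta\Big(\frac{\alpha\bar\sigma^2}2+2\nu\Big). \tag{14}
$$

We check that $\mathcal L^{t+1}\ge0$. Testing the supremum in $\Phi$ at $w$, with any $U_w\in\partial F(w)$, gives
$$
\Theta\ge f(w)+\langle U_w-H,D\rangle+\beta\|U_w-H\|^2-\ell\|D\|^2\ge f^\star-\frac{\|D\|^2}{2\beta}.
$$
Moreover, $\|D\|^2\le2\|N^{t+1}\|^2+2\lambda\delta\tau\Psi^{t+1}(w,\Pi H)$. The last two terms of $\mathcal L^{t+1}$ therefore cover the deficit.

Initially $D^{-1}=0$, so $\mathcal L^0\le F_0+\nu+\lambda\Psi^0(x^0,\Pi U_0)$. Summing (14) yields
$$
\frac1T\sum_{t<T}\mathbb E\big[\lambda^2\mathcal B^t+\lambda\mathcal D^t\big]\le\frac{4\mathcal L^0}{\alpha T}+2\lambda\alpha\bar\sigma^2+8\lambda\nu . \tag{15}
$$
By Lemma 1(a), $\|\nabla\phi(x)\|^2\le4\|\bar S\|^2\le8\lambda^2\mathcal B$. Also $\ell^2\|P\|^2\le\lambda\mathcal D$. This proves Theorem 1. ∎

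## C. Proof of Theorem 2 and the Corollaries

### C.1 The Three Methods Satisfy Assumption 1

*ProxSkip.* Let $B_0=(I-\mathsf W)/(2\chi)\preceq\frac12\Pi$ and $B=pB_0$. Then $\bar R=0$ and $\mathbb E\|R\|^2\le\frac12\|Z\|_B^2$. Also $p\,\mathbb E\|\tilde R\|^2_{B^{-1}}=\|Z\|_B^2$.

*TAMUNA.* As in [4], let the idle clients take virtual local steps that are then discarded, and reveal the cohort at the end of the round. This does not change the law of the method. A random row of $X^t$ has the same law as the iterate of a random cohort member.

In one coordinate, the senders form a uniform $s$-subset $\mathcal I\subseteq[n]$. Let $\Pi_{\mathcal I}$ be the orthogonal projector onto zero-sum vectors supported on $\mathcal I$. By symmetry and a trace count, $\mathbb E\Pi_{\mathcal I}=\frac{s-1}{n-1}\Pi$. In that coordinate, the method is (2) with
$$
R=\theta\Big(Z-\frac1s\sum_{i\in\mathcal I}z_i\Big),\qquad \tilde R=\theta\,\frac{n-1}{s-1}\Pi_{\mathcal I}Z,\qquad B=p\Pi .
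$$
The mean of a sample drawn without replacement has variance $\pi\|\Pi Z\|^2$. Summing over coordinates gives
$$\mathbb E\|\bar R\|^2=\pi\|Z\|_B^2,\qquad \mathbb E\|R\|^2=(1+\pi)\|Z\|_B^2,\qquad pm'\,\mathbb E\|\tilde R\|_{B^{-1}}^2=\tfrac14\|Z\|_B^2 .$$
Since $\pi\le1/2$, condition (3) holds.

*LoCoDL.* We take its shared function to be zero and use $2n$ rows. The first $n$ rows carry the functions $2f_i$. The other $n$ carry the zero function and are identical copies of the shared variable. The average function is still $f$, and the constants in Assumptions 2 and 3 at most double. Lemma 1(a) accounts for the doubling of $\ell$ in $\phi$. The quantity $\varsigma_0$ is computed over all $2n$ rows.

Let $\xi_i=z_i-z_{n+i}$, let $c_i$ be its compressed version, and let $\hat c=\frac1{2n}\sum_ic_i$. The method is (2) with
$$
R=\theta m\,(\xi_i-\hat c;\ -\hat c),\qquad \tilde R=\theta m\,\Pi(c_i;\ 0),\qquad B=pm\Pi ,
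$$
where the semicolon separates the two groups of rows. Both corrections have mean $BZ$.

We have $\frac1n\sum_i\|\xi_i\|^2\le4\|\Pi Z\|^2$. Hence $\hat c$ has variance at most $\frac{\omega_c}n\|\Pi Z\|^2$, and $\Pi(c_i;0)$ has variance at most $2\omega_c\|\Pi Z\|^2$. It follows that
$$\mathbb E\|\bar R\|^2\le\pi\|Z\|_B^2,\qquad \mathbb E\|R\|^2\le\|Z\|_B^2,\qquad pm'\,\mathbb E\|\tilde R\|^2_{B^{-1}}\le\tfrac14\|Z\|_B^2 .$$

### C.2 Proof of Theorem 2

We verify (5). The verification uses no property of the functions $f_i$. Set $q=pm'$, $\vartheta=1/64$, and
$$
\tau=\frac1{48000\Lambda},\quad r=32000\,\alpha\ell,\quad k=\min\Big\{\frac1{40p},\frac\tau{8\alpha}\Big\},\quad \omega=\min\Big\{1,\ 16\pi+\frac{384\alpha}{\tau pm}\Big\}.
$$
For $C=2\cdot10^7$, condition (6) and $\ell\le\Lambda$ give
$$
\alpha\le\tau/8,\qquad r\le kp^2\gamma/4,\qquad 576\,r\le\omega pm . \tag{16}
$$
The numerical conditions of Definition 1 and Theorem 1 follow.

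Fix $w$ and $H\in\mathcal H_0$. In this subsection, put $A=U-H$, $E=Y+\alpha H$, $P=\Pi X$ and
$$
\mathcal E=\|P+kE\|^2+\|E\|_{(qB)^{-1}}^2,\qquad \Psi=\|\bar X-w\|^2+\omega\mathcal E .
$$
Completing the square in $H$ gives $\omega\mathcal E=\|\hat H-H\|_K^2+e$. Here $K=\omega\alpha^2(k^2I+(qB)^{-1})$, the matrix $\hat H$ is linear in $(P,Y)$, and $e\ge0$. Thus $\Psi$ has the required form. A superscript plus denotes the next iterate.

***Communication step.*** Condition on $Z$, and let $Q=\Pi Z$. Then
$$P^++kE^+=Q+kE-(\Pi R-kq\tilde R).$$
Since $B\preceq p\Pi$ and $q\le p$, we have $\|kq\tilde R\|^2\le(kp)^2q\|\tilde R\|_{B^{-1}}^2$. By (3) and Cauchy–Schwarz,
$$
\mathbb E\|\Pi R-kq\tilde R\|^2\le\mathbb E\|\Pi R\|^2+2kp\|Q\|_B^2 . \tag{17}
$$
We also have
$$
\begin{aligned}
-2(1-kq)\langle Q+kE,BQ\rangle&\le-(2-3kp)\|Q\|_B^2+k\|E\|^2,\\
\mathbb E\|E^+\|^2_{(qB)^{-1}}&=\|E\|_{(qB)^{-1}}^2+2\langle E,Q\rangle+q\,\mathbb E\|\tilde R\|^2_{B^{-1}},\\
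\|Q+kE\|^2+2\langle E,Q\rangle&=\|Q+(k+1)E\|^2-(1+2k)\|E\|^2 .
\end{aligned}
$$
Combining these relations with (3) and $5kp\le1/8$ gives
$$
\mathbb E\big[\mathcal E^++\|\bar R\|^2\big]\le\|Q+(k+1)E\|^2+\|E\|_{(qB)^{-1}}^2-(1+k)\|E\|^2-\tfrac18\|Q\|_B^2 .
$$

***Gradient step.*** Let $\mathcal Z=\mathbb E_t\|Q\|_B^2$. We have
$$Q+(k+1)E=P+kE-\alpha\Pi(A+G-U),\qquad \bar X^+=\bar X-\alpha\bar G-\bar R .$$
Expand both squares. Use $2\alpha k|\langle A,E\rangle|\le\frac k2\|E\|^2+2k\alpha^2\|A\|^2$ and $\mathbb E_t\|\bar G-\bar U\|^2\le\sigma^2/n$. This yields
$$
\begin{aligned}
\mathbb E_t\Psi^+\le{}&\Psi-2\alpha\langle A,X-w\rangle+(1+2k)\alpha^2\|A\|^2+\alpha^2\sigma^2\big(\tfrac1n+\omega\big)\\
&-\omega\big(1+\tfrac k2\big)\|E\|^2-\tfrac\omega8\mathcal Z+(1-\omega)\big(2\alpha\langle A,P\rangle+\pi\mathcal Z\big).
\end{aligned} \tag{18}
$$

***Variance of $\hat H^+$.*** Taking $H=0$ shows that the linear map $(P,Y)\mapsto\hat H$ satisfies
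$$\|\hat H\|_K^2\le\omega\big(\|P+kY\|^2+\|Y\|^2_{(qB)^{-1}}\big).$$
So $v^t$ is at most $\omega$ times the variance of $(P^+,Y^+)$ in the quadratic form in parentheses.

By (3) and (17), communication contributes at most $2\mathcal Z$ to this variance. The gradient noise changes $Q$ by $\xi=-\alpha\Pi(G-U)$. It contributes
$$\mathbb E_t\big[\|(I-(1-kq)B)\xi\|^2+q\|\xi\|_B^2\big]\le2\alpha^2\sigma^2 .$$
Hence $\vartheta v^t\le\frac\omega{32}(\mathcal Z+\alpha^2\sigma^2)$.

***Absorbing the remaining terms.*** By the choice of $\omega$,
$$
(1-\omega)\big(2\alpha\langle A,P\rangle+\pi\mathcal Z\big)\le\frac{\alpha\tau}2\|A\|^2+\frac{\omega pm}{192}\|P\|^2+\frac\omega{16}\mathcal Z .
$$
Since $\mathcal E\le2\|P\|^2+2\|E\|^2/(p^2\gamma)$, the bounds (16) give
$$
r\big(\omega\mathcal E+\|P\|^2\big)\le\frac{\omega pm}{192}\|P\|^2+\frac{\omega k}2\|E\|^2 .
$$
Since $P=\mathbb E_tQ+E+\alpha\Pi A$,
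$$
\frac{\omega pm}{96}\|P\|^2\le\frac\omega{32}\big(\mathcal Z+\|E\|^2+\alpha^2\|A\|^2\big).
$$
Insert these estimates in (18), and use $(2+2k)\alpha\le\tau/2$. We obtain
$$
\mathbb E_t\Psi^++\vartheta v^t\le\Psi-r\big(\omega\mathcal E+\|P\|^2\big)-2\alpha\langle A,X-w\rangle+\alpha\tau\|A\|^2+\alpha^2\sigma^2\big(\tfrac1n+2\omega\big). \tag{19}
$$
This implies (5) with $\bar\sigma^2=\sigma^2(1/n+2\omega)$. Finally, $\omega=\mathcal O(\zeta)$ and $\Psi^0(x^0,\Pi U_0)\le2\omega\alpha^2\varsigma_0^2/(p^2\gamma)$. Theorem 1 now gives (7). ∎

### C.3 Proof of Corollary 1

Let $\Upsilon=C(\sqrt{\Lambda\ell/\gamma}+\ell/\gamma)$, and choose
$$
\alpha=\min\Big\{\frac1{C\Lambda},\frac1\Upsilon,\frac{\epsilon^2}{\ell\sigma^2}\Big\},\qquad p=\alpha\Upsilon,\qquad T=\Big\lceil\frac\Delta{\alpha\epsilon^2}\Big\rceil .
$$
Then (6) holds and $M^2/\Lambda\le\epsilon^2/\ell\le\Delta$. The second term of (7) is at most $\varsigma_0^2/(\Lambda\alpha T)$. So every term of (7) is $\mathcal O(\epsilon^2)$. Rescaling $\epsilon$ by a constant gives the bounds on $T$ and $pT$. For TAMUNA with $s=2$, we have $1/\gamma\le4n$ and each round uploads $2d$ reals. This gives (8).

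Now let $M=0$. Send $\hat x$ to all nodes, and run the method from $x^0$ on the functions $f_i+\ell\|\cdot-\hat x\|^2$. They are $\ell$-strongly convex and $3L$-smooth. The minimizer $z$ of their average satisfies $\nabla f(z)=\nabla\phi(\hat x)$.

Use a stepsize $\alpha'\le\alpha$ with $\alpha'\sigma^2\le\ell\epsilon^2/L^2$, and probability $\alpha'\Upsilon$. Evaluate (19) at the solution pair. Cocoercivity and strong convexity give
$$
\mathbb E_t\Psi^+\le\Psi-\alpha'\ell\big(\|X-z\|^2+\omega\mathcal E\big)+3\alpha'^2\sigma^2\le(1-\alpha'\ell)\Psi+3\alpha'^2\sigma^2 . \tag{20}
$$

It remains to bound the initial energy. In the first phase, (10) gives $x^t-x^0=a^t+\eta\sum_{j\le t}(a^j+b^j+\bar P^j)$. By (15) and Cauchy–Schwarz, $\mathbb E\|z-x^0\|^2=\mathcal O(\Delta^2/\epsilon^2)$. The second component of the solution pair has norm at most $\varsigma_0+L\|z-x^0\|$, and $K\preceq I/(\ell L)$. Hence the expected initial energy is polynomial in $1/\epsilon$.

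By (20), $\mathbb E\Psi=\mathcal O(\epsilon^2/L^2)$ after $\mathcal O(\Upsilon\ell^{-1}\log(1/\epsilon))$ expected rounds. Sum the first inequality of (20) over the next $\lceil1/(\alpha'\ell)\rceil$ iterations. A random local iterate $x'$ from these iterations satisfies $\mathbb E\|x'-z\|^2=\mathcal O(\epsilon^2/L^2)$. Therefore $\mathbb E\|\nabla f(x')\|^2=\mathcal O(\epsilon^2)$. ∎

### C.4 Proof of Corollary 2

Apply Theorem 1 to a single node holding $f$, so that $\mathcal H_0=\{0\}$. Take $\tau=1/(2400L)$ and $\vartheta=1$. Then $r\le1/4$ and $r\alpha\le\tau$.

Put $U=\nabla f(X)$, $P=X-x=(1-r)(y-x)$ and $c=2\alpha(2-r)(1-r)/r$. Since $y^+-x^+=P+(1-r)\alpha\bar G$ and $y-X=\frac r{1-r}P$,
$$
\begin{aligned}
\mathbb E_t\big[\|x^+-w\|^2+\|y^+-x^+\|^2\big]\le{}&\|x-w\|^2+\|P\|^2-2\alpha\langle U,X-w\rangle\\
&+c\langle U,y-X\rangle+2\alpha^2\big(\|U\|^2+\sigma^2/n\big).
\end{aligned}
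$$
Weak convexity and smoothness give, respectively,
$$
c\langle U,y-X\rangle\le c\big(f(y)-f(X)\big)+r\|P\|^2,\qquad c\,\mathbb E_tf(y^+)\le cf(X)-2\alpha^2\|U\|^2+\alpha^2\sigma^2/n .
$$
Also, $\|y-x\|^2\ge(1+2r)\|P\|^2$. Hence (5) holds with $e=\|y-x\|^2+c(f(y)-f^\star)$ and $\bar\sigma^2=3\sigma^2/n$. Since $\ell e^0\le F_0$, the claim follows. ∎

## D. Proof of Theorem 3

### D.1 One Chain

Fix $N\ge1$ and an even $k\ge2$. The variables are scalars $u_0,\dots,u_N$ and blocks $y_1,\dots,y_N\in\mathbb R^k$.

Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $0\le\psi'\le3/2$, and $\psi'$ is $6$-Lipschitz. Define $h_0=1$ and
$$
h_b=\psi\Big(\frac2k\sum_{j=1}^k\psi(\sqrt k\,y_{b,j})-1\Big),\qquad 
\Gamma=\sum_{b=0}^N\Big[\frac12\min\{u_b,0\}^2-h_b\,\psi\Big(\frac{u_b+2}5\Big)\Big].
$$
The gradient of $h_b$ has norm at most $9/2$ and is $72$-Lipschitz. The summands of $\Gamma$ use disjoint variables, so $\Gamma$ is $76$-smooth. Moreover, $\Gamma(0)-\inf\Gamma\le N+1$ and $\partial\Gamma/\partial y_{b,j}\le0$. Considering $u_b\le-1$ and $-1\le u_b\le2$ separately gives
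$$
h_b=1\ \text{ and }\ u_b\le2\quad\Longrightarrow\quad \frac{\partial\Gamma}{\partial u_b}\le-\frac{24}{125}<-\frac16 . \tag{21}
$$

Write $y_{b,0}=u_{b-1}/\sqrt k$, and call $\delta_{b,j}=y_{b,j-1}-y_{b,j}$ *edge $j$* of block $b$. Let $\delta^{(1)}$ and $\delta^{(2)}$ collect the edges with odd and even $j$. Each is a linear map of norm at most $\sqrt2$. For $e=1,2$, use one of the two convex penalties
$$
\Omega_e=\frac{k^2}{24}\big\|\delta^{(e)}_+\big\|^2\quad\text{(smooth case)},\qquad 
\Omega_e=\frac k{10}\big\|\delta^{(e)}_+\big\|\quad\text{(nonsmooth case)},
$$
where the subscript $+$ denotes the positive part.

**Lemma 4.** *If $\Gamma+\Omega_1+\Omega_2$ has a subgradient $g$ with $\|g\|\le1/12$ at a point, then $u_N>2$ at that point.*

*Proof.* Write $g=\nabla\Gamma+\sum\mu_{b,j}\nabla\delta_{b,j}$, where $\mu\ge0$ is the subgradient of the penalties with respect to the edges. Put $\mu_{b,k+1}=0$ and $\mu_{N+1,1}=0$.

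The $y_{b,j}$-entry of $g$ is at most $\mu_{b,j+1}-\mu_{b,j}$. Summing from $j$ to $k$ gives $\mu_{b,j}\le\sqrt k\,\|g_b\|$, where $g_b$ is the $y_b$-block of $g$. Thus $\|\mu\|\le k\|g\|\le k/12$.

In the smooth case, $\|\delta_+\|=12\|\mu\|/k^2\le1/k$. In the nonsmooth case, $\delta_+\ne0$ would force $\|\mu\|\ge k/10$, so $\delta_+=0$. In both cases,
$$\sqrt k\,y_{b,j}\ge u_{b-1}-k\|\delta_+\|\ge u_{b-1}-1 .$$
Hence $u_{b-1}>2$ implies $h_b=1$.

The $u_b$-entry of $g$ equals $\partial\Gamma/\partial u_b+\mu_{b+1,1}/\sqrt k$. Therefore $\partial\Gamma/\partial u_b\ge-2\|g\|\ge-1/6$. By (21), $h_b=1$ implies $u_b>2$. Induction from $h_0=1$ finishes the proof. ∎

### D.2 The Instance

Take $J=\lfloor n/2\rfloor$ copies of the chain on disjoint coordinates, and pad with unused coordinates up to dimension $d$. Every node holds the sum of the $J$ copies of $\Gamma$. Each copy is also assigned its own pair of nodes. One of them adds $n\Omega_1$ on that copy, and the other adds $n\Omega_2$. The average function is then the sum of $J$ copies of $\Gamma+\Omega_1+\Omega_2$.

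The oracles return the subgradient with $\mu_{b,j}=0$ whenever $\delta_{b,j}\le0$. In particular, $\varsigma_0=0$.

These functions are $100$-weakly convex, and the envelope for $\ell=100$ separates over the copies. Suppose a point has $u_N=0$ in some copy. Then the envelope gradient in that copy has norm greater than $1/12$. Otherwise, the proximal point would have $u_N\le1/2400$ and would contradict Lemma 4.

Let $a=\epsilon\sqrt{288/J}$, and replace each $f_i(x)$ by $\frac{100a^2}\ell f_i\big(\frac{\ell x}{100a}\big)$. This multiplies subgradients by $a$ and curvatures by $\ell/100$. Choose
$$N=\Big\lfloor\frac{\ell\Delta}{28800\,\epsilon^2}\Big\rfloor-1,$$
so that $F_0\le\Delta$. It remains to satisfy Assumption 2.

- In the smooth case, the smoothness constant is at most $\frac\ell{100}(76+nk^2/6)$. This is at most $L$ if $k\le12\sqrt{L/(n\ell)}$.
- In the nonsmooth case, two subgradients of a node's penalty differ by at most $2\sqrt2\,nka/10$. Since $J\ge n/3$, this is at most $M$ if $k\le M/(9\sqrt n\,\epsilon)$.

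Use the case with the larger bound, and take the largest admissible even $k$. For large $C'$, we have $N\ge1$, $k\ge2$ and
$$
JNk=\Omega\Big(\sqrt n\Big(\sqrt{L\ell}+\frac{\ell M}\epsilon\Big)\frac\Delta{\epsilon^2}\Big). \tag{22}
$$

### D.3 Counting Communication

Call a coordinate *discovered* once some node knows it. Each copy whose $u_N$ is undiscovered contributes more than $a^2/144=2\epsilon^2/J$ to the squared envelope gradient at the output. An $\epsilon$-stationary output therefore requires $u_N$ to be discovered in at least $J/2$ copies in expectation.

Consider a coordinate that is zero at a query point.

- Since $\psi'(0)=0$, the function $\Gamma$ never reveals it if it is some $y_{b,j}$.
- The function $\Gamma$ reveals $u_b$, for $b\ge1$, only if more than $k/2$ entries of $y_b$ are nonzero.
- An edge reveals it only if the other endpoint is nonzero.

By induction over time, each block is discovered in the order $u_{b-1},y_{b,1},y_{b,2},\dots$, and $u_b$ is discovered only after $y_{b,k/2+1}$.

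Call $y_{b,j}$ *critical* if $1\le j\le k/2$. Until $y_{b,j+1}$ is discovered, only the holder of edge $j$ can obtain $y_{b,j}$ from its own oracle. The coordinate $y_{b,j+1}$ must be discovered by the holder of edge $j+1$. That is the other node of the pair, and it must first know $y_{b,j}$. So $y_{b,j}$ is broadcast before $y_{b,j+1}$ is discovered.

Two facts follow. First, discovering $u_N$ requires all $Nk/2$ critical coordinates of that copy to be broadcast. Second, at any moment a copy has at most one critical coordinate that is discovered but not yet broadcast. That coordinate is known to only one node, which belongs to the copy's pair.

The pairs are disjoint. Given the history, a round therefore broadcasts at most $\sum_iq_i$ new critical coordinates in expectation. Summing over the rounds, the expected cost is at least $d\cdot\frac J2\cdot\frac{Nk}2$. Together with (22), this proves Theorem 3. ∎
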